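# An elementary proof of the convergence of Average Competitive Learning Vector Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Salomón, Fort and Lozada Chang for *Average Competitive Learning Vector Quantization* (ACLVQ). Suppose that the distribution is square integrable and charges no hyperplane, that the gains satisfy the Robbins–Monro conditions, and that the iterates live in a fixed compact set of quantizers with distinct components. Then the iterates converge almost surely to a single stationary quantizer. We show that the Voronoï partition of the support eventually stops changing, after which each component only estimates a mean. We also consider a compact set that depends on the trajectory. For gains at most one, all limit points are still stationary, but convergence can fail, even for a smooth density.

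*Keywords:* Vector quantization, Stochastic algorithms, Almost sure convergence, Mini-batch $k$-means.

*MSC:* 62L20, 60F15, 94A29

## 1. Introduction

Quantization replaces a probability distribution on $\mathbb R^d$ by one carried by $n$ points. *Competitive Learning Vector Quantization* (CLVQ) looks for these points by drawing one sample at a time and moving the nearest point toward it. The ACLVQ of Salomón, Fort and Lozada Chang [12] draws $N$ samples and moves each point toward the mean of those in its cell. Their main result [12, Theorem 2.3] asserts almost sure convergence to a stationary quantizer when the iterates live in a compact set of quantizers with distinct components.

The proof in [12] computes the mean function and invokes the Kushner–Clark theorem. That theorem gives convergence to an equilibrium on the event that the iterates return infinitely often to a compact part of its domain of attraction. It is not shown in [12] that one of these events must occur.

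The closest other results give convergence to a *set* of stationary quantizers. Pagès [7] obtains this for the CLVQ from the Lyapunov method of Fort and Pagès [5]; see the account in [9]. Dasgupta, Mahajan and So [4] obtain it for a large family of online $k$-means algorithms. For Lloyd's deterministic algorithm, Portales, Cazelles and Pauwels [10] prove convergence to a single point. They use the Kurdyka–Łojasiewicz inequality and assume a globally subanalytic density with compact convex support.

Our proof reaches a single point without a differential equation, the distortion function, or any regularity of the mean function. If two cells could compete for a small piece of the support at arbitrarily late times, suitable samples would pull their centres together. The compactness hypothesis forbids this. Hence the partition of the support freezes, and only the estimation of a mean remains. Steering a process by prescribed samples is a standard device, and the closest result we know is the irreducibility theorem of Bouton and Pagès [3] for the CLVQ with constant gain. The last step is the classical supermartingale argument of [11].

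Section 2 describes the algorithm and states the theorem. Section 3 contains the whole proof. Section 4 and Appendix A are not needed for that proof: they show that the compactness hypothesis is restrictive, and that the theorem becomes false if the compact set may depend on the trajectory. Section 5 concludes.

## 2. The Average Competitive Learning Vector Quantization

### 2.1. Quadratic vector quantization

Let $\mathbb P$ be a distribution on $\mathbb R^d$ with support $S$ and finite second moment. We assume that $\mathbb P$ is diffuse, in the sense that hyperplanes have mass zero (see Remark 2.1). Let $\mathcal O$ be the set of $x=(x^1,\dots,x^n)\in(\mathbb R^d)^n$ with distinct components. For $x\in\mathcal O$, the open cells
$$C_i(x)=\{\xi:\ |\xi-x^i|<|\xi-x^j|\text{ for all }j\ne i\}$$
partition $\mathbb R^d$ up to a $\mathbb P$-null set. Put
$$p_i(x)=\mathbb P(C_i(x)),\qquad G_i(x)=\int_{C_i(x)}(x^i-\xi)\,\mathbb P(d\xi).$$

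**Definition 2.1. Stationary quantizers.** *A point $x\in\mathcal O$ is stationary if $G(x)=0$, that is, if $x^i$ is the centroid of $C_i(x)$ whenever $p_i(x)>0$.*

### 2.2. The algorithm

Fix $N\ge1$ and deterministic gains $\gamma_k>0$ with
$$\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty .$$

**ACLVQ scheme.** Starting from $X_0\in\mathcal O$, repeat the following steps.

1. Draw a batch $\omega_{k+1}$ of $N$ independent samples from $\mathbb P$, independently of the past $\mathcal F_k$.
2. (*Competitive phase.*) Let $H_i(X_k,\omega_{k+1})$ be $X_k^i$ minus the mean of the samples in $C_i(X_k)$, or $0$ if there are none.
3. (*Learning phase.*) Set $X_{k+1}=X_k-\gamma_{k+1}H(X_k,\omega_{k+1})$.

The mean function is $h(x)=\mathbb E\,H(x,\omega_1)$. Under the assumptions above, Theorem 2.3 of [12] is the following statement.

**Theorem 2.1. ACLVQ convergence.** *Let $K\subset\mathcal O$ be a non-random compact set, and suppose that almost surely $X_k\in K$ for all $k$. Then $X_k$ converges almost surely to a random point $x^\star$, which is a stationary quantizer and a zero of $h$.*

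**Remark 2.1.** The word "diffuse" is not defined in [12]. The proof there uses the continuity of the cell masses on $\mathcal O$, which for $n\ge2$ requires hyperplanes to be null. Absence of atoms would not suffice for the theorem either. If $\mathbb P$ is uniform on $[-1,1]\times\{0\}$ and $X_0=((0,1),(0,-1))$, every sample is a tie. The scheme of [12], which uses strict inequalities as we do, then never moves, although neither component is the centroid of any part of $\mathbb P$.

## 3. ACLVQ convergence

### 3.1. Preliminaries

**Lemma 3.1.** *There is a polynomial $w$, with $w\ge1$ on $[0,1]$, such that $h_i=w(p_i)\,G_i$.*

*Proof.* For a batch $\omega=(\omega^1,\dots,\omega^N)$,
$$H_i(x,\omega)=\sum_{j=1}^N\frac{\mathbf 1_{C_i(x)}(\omega^j)\,(x^i-\omega^j)}{1+\#\{l\ne j:\ \omega^l\in C_i(x)\}} .$$
Each numerator has mean $G_i(x)$ and is independent of its denominator. So we may take $w(p)=\mathbb E[N/(1+Z)]$, where $Z$ is binomial with parameters $N-1$ and $p$. □

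For the rest of this section we assume the hypothesis of Theorem 2.1. Choose $\delta>0$ with $|x^i-x^j|\ge\delta$ for all $x\in K$ and $i\ne j$. Let $S_k\subset K$ be the support of the law of $X_k$. These sets have the following property.

> **Steering.** If $x\in S_k$ and $a\in S\cap C_i(x)$, then replacing $x^i$ by $x^i+\gamma_{k+1}(a-x^i)$ gives a point of $S_{k+1}$.

Indeed, with positive probability $X_k$ is as close to $x$ as we wish and all $N$ new samples are as close to $a$ as we wish. These samples then all fall in the $i$-th cell. When $\gamma_{k+1}\le1$, the point $a$ remains in the $i$-th cell, so the move can be repeated.

Steering once from a point $x\in S_0$ gives $\gamma_1\min_i|a-x^i|\le\operatorname{diam}K$ for almost every $a$. Hence $S$ is compact.

### 3.2. Proof of Theorem 2.1

**Lemma 3.2.** *Let $B$ be an open ball with centre $c\in S$ and radius $\delta/4$. Let $x_k\in S_k$ satisfy $|x_{k+1}-x_k|\to0$. Then there is an index $i$ such that, for all large $k$, $C_i(x_k)$ is the only cell of $x_k$ that meets $S\cap B$.*

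*Proof.* Consider the compact sets
$$A_i=\bigcap_{m\ge0}\ \overline{\bigcup_{k\ge m}\{x\in S_k:\ C_i(x)\text{ meets }S\cap B\}}\ \subset K .$$
Some cell of each $x_k$ meets $S\cap B$, because $\mathbb P(B)>0$. If the lemma fails, there are therefore two distinct indices such that, for infinitely many $k$, the first cell meets $S\cap B$ at time $k$ and the second at time $k+1$. A limit point of the corresponding $x_k$ belongs to two of the sets $A_i$.

Among the points belonging to at least two of these sets, choose $x$ minimizing $\sum_m|x^m-c|$. Choose $j$ and $b\in S\cap B\cap C_j(x)$, and then $i\ne j$ with $x\in A_i$. Since $b$ is closer to $x^j$ than to $x^i$, we have $\delta\le|x^i-x^j|\le2|x^i-b|$. As $|b-c|<\delta/4$, this gives
$$|x^i-c|>\delta/4. \tag{1}$$

By the definition of $A_i$, there are times $k_l\to\infty$, points $z_l\in S_{k_l}$ tending to $x$, and points $a_l\in S\cap B\cap C_i(z_l)$. We may assume that $a_l\to a\in\overline B$. Let $y$ be obtained from $x$ by replacing $x^i$ with $(1-t)x^i+ta$, where $t\in(0,1)$ is so small that $b\in C_j(y)$.

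Starting from $z_l$, steer repeatedly toward $a_l$. The vector $z_l^i-a_l$ is multiplied by the successive products of the factors $1-\gamma_k$, $k>k_l$. For large $l$, these products decrease from $1$ to $0$, in steps of at most $\sup_{k>k_l}\gamma_k$. Stop when the product first falls below $1-t$. This gives points $y_l\in S_{k'_l}$, with $k'_l\ge k_l$, such that $y_l\to y$.

For large $l$ we have both $a_l\in C_i(y_l)$ and $b\in C_j(y_l)$. Thus $y\in A_i\cap A_j$. But (1) and $|a-c|\le\delta/4$ give $|y^i-c|<|x^i-c|$, contrary to the choice of $x$. □

*Proof of Theorem 2.1.* Cover $S$ by finitely many balls as in Lemma 3.2. Almost surely all samples lie in $S$, each $X_k$ lies in $S_k$, and $|X_{k+1}-X_k|=O(\gamma_{k+1})$. The lemma therefore assigns a random index to each ball. Let $D_i$ be the union of the balls with index $i$. For all large $k$,
$$C_i(X_k)=D_i\quad\text{up to a $\mathbb P$-null set.} \tag{2}$$

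If $D_i$ is empty, $X_k^i$ eventually stops moving. We claim that otherwise it converges to the centroid of $D_i$.

Fix $i$, a nonempty union $D$ of our balls with centroid $c_D$, and a time $k_0$ after which $\gamma_k\le1$. For $k\ge k_0$, put $V_k=|X_k^i-c_D|^2$ if $C_i(X_l)=D$ up to a null set for all $k_0\le l<k$, and put $V_k=0$ otherwise. When the $i$-th cell is $D$, we have $G_i(x)=\mathbb P(D)(x^i-c_D)$. Expanding the square and using Lemma 3.1 gives, for a constant $L$,
$$\mathbb E(V_{k+1}\mid\mathcal F_k)\le(1-\mathbb P(D)\gamma_{k+1})V_k+L\gamma_{k+1}^2. \tag{3}$$
Hence
$$V_k+\mathbb P(D)\sum_{k_0\le l<k}\gamma_{l+1}V_l+L\sum_{l>k}\gamma_l^2$$
is a nonnegative supermartingale, and it converges almost surely. So $\sum\gamma_{k+1}V_k<\infty$ and $V_k$ converges, which forces $V_k\to0$. There are only countably many triples $(i,D,k_0)$, so the claim follows from (2).

Thus $X_k\to x^\star\in K$. Every point of $C_i(x^\star)$ lies in $C_i(X_k)$ for large $k$, so $C_i(x^\star)\subset D_i$ up to a null set. Both families are partitions up to null sets, so these inclusions are equalities. Therefore $x^\star$ is stationary, and $h(x^\star)=0$ by Lemma 3.1. □

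**Remark 3.1.** The condition $\sum\gamma_k^2<\infty$ can be replaced by $\sum\gamma_k^{q+1}<\infty$ for some integer $q\ge1$. Lemma 3.2 is unchanged. Use the power $2q$ in the definition of $V_k$, and write $\gamma=\gamma_{k+1}$. The Taylor remainder is $O(\gamma^2V_k^{1-1/q}+\gamma^{2q})$, which by Young's inequality is at most $\mathbb P(D)\gamma V_k+L\gamma^{q+1}$. So (3) holds with $\gamma^{q+1}$ in place of $\gamma^2$. This covers all gains of order $k^{-c}$ with $0<c\le1$, including those in the simulations of [12].

## 4. About the compactness hypothesis

The hypothesis of Theorem 2.1 holds, for example, when $\gamma_k\le1$ and $S$ is contained in $n$ small balls far from each other, each holding one component of $X_0$. It is nevertheless restrictive. It forces $S$ to be bounded. If $S$ is connected, all the balls in the proof receive the same index, so eventually only one cell meets $S$.

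It is therefore natural to ask only that each trajectory stay in a compact subset of $\mathcal O$ of its own. The next proposition shows what remains true. It is the ACLVQ counterpart of the results of [7, 4]. We take the lower limit of $|G|$ from [7] and the quadratic upper bound from [4], and we use a trapping argument of the kind found in [1].

**Proposition 4.1.** *Under the standing assumptions of Section 2, suppose that $\gamma_k\le1$. No compactness is assumed. Then $X_k\in\mathcal O$ for all $k$. Almost surely $|X_{k+1}-X_k|\to0$ and every limit point $y$ of $(X_k)$ satisfies*
$$\liminf_{x\to y,\ x\in\mathcal O}|G(x)|=0 .$$
*In particular, almost surely on the event that the trajectory is relatively compact in $\mathcal O$, its limit points form a connected set of stationary quantizers.*

*Proof.* By convexity $X^i_{k+1}\in C_i(X_k)$, so the components stay distinct. By conditioning, we may take $X_0$ deterministic.

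Let $g(x)=\frac12\int\min_i|x^i-\xi|^2\,\mathbb P(d\xi)$. Using the cells of $x$ to bound $g(y)$ gives
$$g(y)\le g(x)+\langle G(x),y-x\rangle+\tfrac12|y-x|^2 .$$
Jensen's inequality gives $\mathbb E|H(x,\omega_1)|^2\le2Ng(x)$. With Lemma 3.1, we obtain
$$\mathbb Eg(X_{k+1})\le(1+N\gamma_{k+1}^2)\,\mathbb Eg(X_k)-\gamma_{k+1}\mathbb E|G(X_k)|^2 .$$
So $\mathbb Eg(X_k)$ is bounded, and both $\sum\gamma_{k+1}|G(X_k)|^2$ and $\sum|X_{k+1}-X_k|^2$ have finite expectation.

Let $B\subset(\mathbb R^d)^n$ be a ball with rational centre and radius such that $|G|$ is bounded away from $0$ on $\mathcal O\cap2B$. Here $2B$ is the concentric ball of twice the radius. Since $\mathbb E|H(x,\omega_1)|$ is bounded on $\mathcal O\cap 2B$, the series
$$\sum_k\mathbf 1_{\{X_k\in2B\}}\bigl(\gamma_{k+1}+|X_{k+1}-X_k|\bigr)$$
has finite expectation. If the trajectory visited $B$ at a time when the tail of this series is less than the radius of $B$, it would stay in $2B$ forever. That would give $\sum\gamma_k<\infty$. Hence each such ball is almost surely visited finitely often, which proves the assertion about $y$.

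Finally, $G$ is continuous on $\mathcal O$ by dominated convergence, and a bounded sequence whose increments tend to $0$ has a connected set of limit points. □

This connected set is a single point when the stationary quantizers are isolated. In general it need not be.

**Proposition 4.2.** *Let $d=3$, $n=2$ and $N\ge1$. There are a distribution with a compactly supported $C^\infty$ density, a point $X_0\in\mathcal O$ and an integer $k_0$ with the following property. For the gains $\gamma_k=1/(k_0+k)$, the trajectory is almost surely relatively compact in $\mathcal O$, and with positive probability it does not converge.*

The construction is given in Appendix A.

## 5. Concluding considerations

With a fixed compact set, the convergence theorem of [12] follows from a geometric fact: the cells eventually stop exchanging mass. Nothing needs to be assumed about the number or the stability of the stationary quantizers. With a compact set depending on the trajectory, and gains at most one, the limit points remain stationary, but convergence to a single point requires a further hypothesis.

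## Appendix A. Proof of Proposition 4.2

We build a spiral valley into the distortion. Such valleys are classical for gradient flows [8, 1], and [2] gives a version for discrete gradient methods.

Let $\sigma$ be the uniform probability on the sphere $\mathbb S^2$. We use the classical fact that the cosine transform is a bijection of the even $C^\infty$ functions on the sphere (see [6, Section 2]). Thus every such function $F$ can be written
$$F(u)=\int|\langle u,e\rangle|\,\psi(e)\,\sigma(de)$$
with $\psi$ even and $C^\infty$.

**The distribution.** Use the coordinates $u=(\cos\theta,\sin\theta,\sinh t)/\cosh t$, in which the metric is $(dt^2+d\theta^2)/\cosh^2t$. For $t>0$ put $s=1/t$ and $z=\theta-s$. Choose an even $C^\infty$ function $F$ with
$$F=\exp(-s-2\sin z)\qquad\text{for }0<t<1 .$$
This is possible because the expression and all its derivatives tend to $0$ at the equator $t=0$. Let $\psi$ be as above.

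For small $\varepsilon>0$, we have $\varepsilon|F|\le\frac12$, and $(2-\varepsilon\psi)\sigma$ is a positive measure of mass $M>\frac95$ whose normalized density is at most $\frac65$. Let $e$ have this normalized law. Let $\rho$ be independent of $e$, with mean $M$ and a smooth density compactly supported in $(\frac95,\infty)$.

The law $\mathbb P$ of $\xi=\rho e$ is symmetric and has a smooth compactly supported density. Under $\sigma$, the variable $\langle u,e\rangle$ is uniform on $[-1,1]$. Hence, for $u\in\mathbb S^2$, $r>0$ and $y\ge0$,
$$\Phi(ru):=\mathbb E|\langle\xi,ru\rangle|=r(1-\varepsilon F(u)),\qquad\mathbb P(|\langle\xi,u\rangle|\le y)\le\tfrac23y. \tag{4}$$

**Relative compactness.** Write $x=(m+v,m-v)$ with $v=ru$. Since $0$ is a median of $\langle\xi,u\rangle$,
$$\langle G_1-G_2,u\rangle=r-\mathbb E|\langle\xi-m,u\rangle|\le r-\tfrac12 .$$
By Proposition 4.1, almost surely no limit point has $r=0$. The components stay in the convex hull of $S$ and their initial positions. So the trajectory is almost surely relatively compact in $\mathcal O$, and its increments are uniformly $O(\gamma_{k+1})$.

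**The mean function.** The function $h$ is smooth on $\mathcal O$, because the cells are half-spaces and the density is smooth with compact support. At $m=0$ we have $p_1=p_2=\frac12$ and $G_1=-G_2=\frac12(v-\nabla\Phi(v))$. In particular, $G$ vanishes on the circle $\{m=0,\ r=1,\ t=0\}$. Consider its neighbourhood
$$U=\{|m|<\eta,\ |r-1|<\eta,\ |t|<\eta\},\qquad 0<\eta<\tfrac14 .$$
By (4), $|p_1-p_2|\le\frac23|m|$. Also
$$h_1+h_2=w(p_1)\bigl(m+(p_1-p_2)v\bigr)+\bigl(w(p_2)-w(p_1)\bigr)G_2 .$$
We may therefore fix $\eta$ so small that
$$\langle h_1+h_2,m\rangle\ge\tfrac14|m|^2\quad\text{on }U. \tag{5}$$

By the symmetry of $\mathbb P$, the function $h_1-h_2$ is even in $m$. With $\kappa=\frac12w(\frac12)$, the drift of $v$ on $U$ is thus
$$-\tfrac12(h_1-h_2)=-\kappa\bigl((r-1+\varepsilon F)u+\varepsilon\nabla_{\mathbb S^2}F\bigr)+O(|m|^2).$$
Put $\lambda=\kappa\varepsilon r^{-1}\cosh^2t$. For $t>0$, the derivatives of $r,\theta,z$ along the main term are
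$$b_r=-\kappa(r-1+\varepsilon F),\qquad b_\theta=2\lambda F\cos z,\qquad b_z=\lambda F\bigl(2\cos z+s^4(2\cos z-1)\bigr).$$

Fix $s_0>1+1/\eta$ such that $\varepsilon F<\eta/2$ for $s>s_0-1$. Regard $\theta$ as a real variable, and let $W$ be the part of $U$ where $s>s_0-1$ and $|z-1|<\frac12$. On $W$ the three drifts are bounded, $b_\theta>0$, and
$$\begin{aligned}&b_r\ge0\ \text{ if } r\le1-\eta/2, &\qquad& b_r\le0\ \text{ if } r\ge1,\\ &b_z\ge0\ \text{ if } z\le1, && b_z\le0\ \text{ if } z\ge6/5.\end{aligned} \tag{6}$$

**The noise.** Shift time so that the algorithm starts at a large time $k_0$ and $\gamma_k=1/k$. Start from $m=0$, $r=1$, $s=s_0$, $z=1$, and follow $\theta$ continuously along the steps. Let $\tau$ be the first $k$ such that $X_k\notin W$ or $s_k\ge\log^2k$. The constants below do not depend on $k_0$.

For $k<\tau$, (5) gives
$$\mathbb E(|m_{k+1}|^2\mid\mathcal F_k)\le(1-\tfrac14\gamma_{k+1})|m_k|^2+Lk^{-2}.$$
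For large $k_0$, induction yields $\mathbb E(|m_k|^2\mathbf 1_{k<\tau})\le k^{-1/5}$. Moreover, $|m_{k\wedge\tau}|^2+L\sum_{l\ge k}l^{-2}$ is a nonnegative supermartingale. By the maximal inequality, $\sup_k|m_{k\wedge\tau}|<\eta$ with probability tending to $1$ as $k_0\to\infty$.

For $k<\tau$ we have $t_k>\log^{-2}k$, while the next step has length $O(1/k)$. So $t$ stays above $t_k/2$ along that step, and the first and second derivatives of $r,\theta,z$ there are $O(\log^6k)$. For each $y\in\{r,\theta,z\}$, Taylor's formula gives
$$y_{k+1}-y_k=\gamma_{k+1}b_y(X_k)+\zeta^y_k .$$
Here $\zeta_k^y$ is the sum of a martingale increment of size $O(k^{-1}\log^6k)$ and a remainder of size $O\bigl((k^{-2}+k^{-1}|m_k|^2)\log^6k\bigr)$. Set both parts equal to $0$ for $k\ge\tau$.

The variances of the martingale increments and the expected moduli of the remainders are summable, and their sums tend to $0$ as $k_0\to\infty$. Put $\alpha=\eta/5$. By the inequalities of Doob and Markov, for large $k_0$ the following event has positive probability: $\sup_k|m_{k\wedge\tau}|<\eta$, and for each $y$ every sum of consecutive $\zeta^y_k$ has modulus less than $\alpha$. We also take $k_0$ so large that $\gamma_{k+1}|b_y|<\alpha$ on $W$.

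**The spiral.** Work on this event. Apply (6) from the last time that each of its four thresholds was crossed. For every finite $k\le\tau$, this gives
$$1-\tfrac\eta2-2\alpha\le r_k\le1+2\alpha,\qquad1-2\alpha\le z_k\le\tfrac65+2\alpha .$$
Since $b_\theta$ is positive and bounded, we also have
$$s_0+1-\alpha\le\theta_k\le s_0+1+\alpha+L\log k .$$
Thus $s_0-1<s_k=\theta_k-z_k<\log^2k$ when $k_0$ is large. No exit condition can hold at time $k$, so $\tau=\infty$.

If $\sum\gamma_{k+1}b_\theta(X_k)$ were finite, then $\theta_k$ and $s_k$ would be bounded. Then $b_\theta(X_k)$ would be bounded away from $0$, contradicting $\sum\gamma_k=\infty$. Hence $\theta_k\to\infty$. Its increments tend to $0$, so $\theta_k$ has no limit modulo $2\pi$. Since $\theta$ modulo $2\pi$ is continuous on $\overline U$, the sequence $X_k$ does not converge. □
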